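# Short Proofs for the Integer Programming Formulations of Binary Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank-$k$ binary matrix factorisation ($k$-BMF), a binary matrix $X$, some of whose entries may be unknown, is approximated by a union of $k$ rectangles. Günlük, Hauser and Kovács compared three integer programs for this problem. They proved that the compact program has a trivial LP bound for $k>1$, whereas the two exponential size programs share an LP bound of at least $(i(X)-k)/k$, where $i(X)$ is the isolation number. We give a shorter, self-contained proof of this result. The lower bound follows by adding one inequality per row, without a dual program or a count of the zeros in a rectangle. We also give a simpler example showing that their alternative objective can be $k$ times the Frobenius error.

*Key words:* binary matrix factorisation, integer programming, LP relaxation, isolation number

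## 1. Introduction.

Let $X$ be an $n\times m$ binary matrix and $k$ a positive integer. The problem $k$-BMF asks for $A\in\{0,1\}^{n\times k}$ and $B\in\{0,1\}^{k\times m}$ whose Boolean product
$$Z=A\circ B,\qquad z_{ij}=\bigvee_{\ell=1}^k a_{i\ell}b_{\ell j},$$
disagrees with $X$ in as few known entries as possible. A *rectangle* is a set $I\times J$, where $I$ is a set of rows and $J$ a set of columns. Each index $\ell$ contributes one rectangle, and the ones of $Z$ form the union of these rectangles.

The LP relaxation of an integer program for $k$-BMF can certify the quality of a factorisation. For instance, the rank-2 factorisation
$$X=\begin{bmatrix}0&1&1\\1&1&0\\1&0&1\end{bmatrix}\approx\begin{bmatrix}1&1\\1&0\\0&1\end{bmatrix}\circ\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix}\tag{1}$$
is wrong only in the top left corner. The compact relaxation described below gives the lower bound $0$. The exponential relaxations give at least $\frac12$, and so prove that one error is unavoidable.

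### 1.1. Complexity and related work.

Deciding whether an error-free factorisation exists is the NP-complete biclique cover problem [12], and minimising the error is NP-hard already for $k=1$ [3]. Heuristics and integer programming based algorithms can be found in [10, 5]. Isolated sets, also called fooling sets, are a classical obstruction to error-free factorisation [11, 1]; see also [2, Section 5] and the survey [13].

The three programs we consider are the compact program of Kovács, Günlük and Hauser [6], their rectangle program [7], and the program of Lu, Vaidya and Atluri [8]. Their LP relaxations are denoted by CLP, $\mathrm{MLP_F}$ and ELP. The main theoretical result of Günlük, Hauser and Kovács [4] is the following comparison, stated there as Propositions 1–3. (All references to statements and proofs in [4] are to the arXiv version.)

1. CLP has value $0$ for $k>1$. For $k>2$ it has at least $k|E|+1$ optimal vertices, where $E$ is the set of ones of $X$.
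2. $\mathrm{MLP_F}$ has value at least $(i(X)-k)/k$.
3. ELP and $\mathrm{MLP_F}$ have the same value.

In [4], the first statement is proved by listing points and verifying their affine independence. The second is proved by deriving the dual program and exhibiting a solution. Checking that solution involves two classes of rectangles and a quadratic lower bound on the number of zeros in a rectangle. The third is proved by a convex decomposition. We know of no other proof of the full result.

The argument closest to ours is in the earlier paper [7, Lemma 2], which shows only that $\mathrm{MLP_F}$ has positive value when $i(X)>k$. In a solution of value $0$ no active rectangle contains a zero, so the active rectangles can be grouped by the isolated one that they cover. This is the usual fooling set argument for fractional covers.

### 1.2. Our contribution.

We prove all three statements in full, allowing missing entries. Our main observation is that the grouping in [7] does not need rectangles free of zeros. It is enough that a rectangle has no zero *in the row of the isolated one to which it is assigned*. Every other rectangle through that one is paid for by the error of the same row. With this change the fooling set argument gives the quantitative bound directly.

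For the first statement, we replace the independence computation by a cube inside the optimal face. For the third we keep the idea of [4], and shorten the decomposition by using the standard device of a random threshold.

Section 2 states the formulations and gives these proofs. Section 3 treats the alternative objective of [4], whose tightness has the longest proof in that paper. Our example needs neither the preprocessing lemma used there nor a distinction between odd and even $k$. Propositions 1–4 are numbered as in [4].

## 2. Formulations.

Write $[n]=\{1,\dots,n\}$. Let $E$ and $\overline E$ be the sets of positions at which $X$ equals $1$ and $0$ respectively. A missing entry belongs to neither set. All three programs minimise
$$e(z)=\sum_{i=1}^n e_i(z),\qquad\text{where}\quad e_i(z)=\sum_{j:(i,j)\in E}(1-z_{ij})+\sum_{j:(i,j)\in\overline E}z_{ij}\tag{2}$$
is the error in row $i$. For binary $z$ this is the squared Frobenius error on the known entries.

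We state only the LP relaxations, in which **every variable lies in $[0,1]$**. In particular, each term of (2) is non-negative. The integer programs arise by requiring the variables to be binary.

### 2.1. Compact formulation.

The program of [6] has a variable for each entry of $A$, $B$ and $Z$. A further variable $y_{i\ell j}$ stands for $a_{i\ell}b_{\ell j}$ and is constrained by the inequalities of McCormick [9]. With $i\in[n]$, $\ell\in[k]$ and $j\in[m]$, the relaxation is
$$
\begin{aligned}
(\mathrm{CLP})\qquad \min\;& e(z)\\
\text{s.t. }& y_{i\ell j}\le z_{ij}\le \sum_{h=1}^k y_{ihj},\\
& a_{i\ell}+b_{\ell j}-1\le y_{i\ell j}\le\min\{a_{i\ell},b_{\ell j}\}.
\end{aligned}
$$
As in [4], we look at points where all entries of $A$ and $B$ equal $\frac12$.

**Proposition 1.** *If $k>1$, the optimal value of CLP is $0$. If $k>2$, this value is attained at $k|E|+1$ or more vertices.*

*Proof.* Set every $a_{i\ell}$ and $b_{\ell j}$ to $\frac12$. For $(i,j)\notin E$, set $z_{ij}$ and all $y_{i\ell j}$ to $0$. For $(i,j)\in E$, set $z_{ij}=1$ and choose each $y_{i\ell j}$ freely in $[\frac1k,\frac12]$. All these points are feasible and have value $0$. For $k>2$ they form a cube of dimension $k|E|$. The optimal face is a polytope containing this cube, so it has at least $k|E|+1$ vertices. ∎

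### 2.2. Exponential formulation I.

Let $\mathcal R$ be the set of non-empty rectangles in $[n]\times[m]$, and let $\mathcal R_{ij}$ consist of those containing $(i,j)$. The program of [7] gives each $R\in\mathcal R$ a weight $q_R$. Writing $q(\mathcal P)=\sum_{R\in\mathcal P}q_R$ for $\mathcal P\subseteq\mathcal R$, its relaxation is
$$
\begin{aligned}
(\mathrm{MLP_F})\qquad \zeta_{\mathrm{MLP}}=\min\;& e(z)\\
\text{s.t. }& z_{ij}\le q(\mathcal R_{ij}) &&(i,j)\in E, &&\qquad(3)\\
& q(\mathcal R_{ij})\le k\,z_{ij} &&(i,j)\in\overline E, &&\qquad(4)\\
& q(\mathcal R)\le k. && &&\qquad(5)
\end{aligned}
$$
The lower bound uses the following notion [11], in the form given in [4] for incomplete matrices.

**Definition 1.** A set $S\subseteq E$ is *isolated* if any two distinct members $(i,j)$ and $(i',j')$ lie in different rows and different columns, and at least one of $(i,j')$ and $(i',j)$ is in $\overline E$. The *isolation number* $i(X)$ is the maximum size of an isolated set.

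**Proposition 2.** *For every $X$ and $k$ we have $\zeta_{\mathrm{MLP}}\ge\frac1k\,(i(X)-k)$.*

*Proof.* Let $s=i(X)$, and order the rows and columns so that $\{(1,1),\dots,(s,s)\}$ is isolated. For $i\in[s]$, let $\mathcal P_i$ be the set of rectangles that contain $(i,i)$ and no zero of row $i$. These sets are pairwise disjoint, because a rectangle containing $(i,i)$ and $(j,j)$ with $i\ne j$ also contains $(i,j)$ and $(j,i)$, one of which is a zero.

Let $(z,q)$ be feasible. A rectangle through $(i,i)$ either lies in $\mathcal P_i$ or contains a zero of row $i$. Hence (3) and then (4) give
$$1\;\le\; q(\mathcal P_i)+(1-z_{ii})+\sum_{j:(i,j)\in\overline E}q(\mathcal R_{ij})\;\le\; q(\mathcal P_i)+k\,e_i(z).\tag{6}$$
Summing over $i\in[s]$ and using (5), we obtain $s\le k+k\,e(z)$. ∎

The next example shows that the bound is attained for every isolation number between $k+1$ and $2k$.

**Example 1.** Let $k<s\le 2k$, and let $X$ be the $s\times s$ matrix with ones on and above the diagonal and zeros below it. The diagonal is isolated, so $i(X)=s$. Split $[s]$ into $k$ intervals of length one or two. For each interval $I$, give weight $1$ to the rectangle $I\times\{\min I,\dots,s\}$. These disjoint rectangles cover all the ones and exactly $s-k$ zeros. Each such zero costs $\frac1k$, so $\zeta_{\mathrm{MLP}}=(s-k)/k$.

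### 2.3. Exponential formulation II.

The program of [8] enumerates the possible rows of $B$, which we identify with the non-empty sets $J\subseteq[m]$. The variable $d_J$ records whether $J$ is selected, and $\alpha_{iJ}$ whether row $i$ uses it. The relaxation is
$$
\begin{aligned}
(\mathrm{ELP})\qquad \min\;& e(z)\\
\text{s.t. }& z_{ij}\le \sum_{J\ni j}\alpha_{iJ} &&(i,j)\in E,\\
& \sum_{J\ni j}\alpha_{iJ}\le k\,z_{ij} &&(i,j)\in\overline E,\\
& \alpha_{iJ}\le d_J &&\text{for all } i,J,\\
& \sum_J d_J\le k.
\end{aligned}
$$

**Proposition 3.** *The same vectors $z$ occur in feasible solutions of ELP and of $\mathrm{MLP_F}$. In particular, the two programs have the same optimal value.*

*Proof.* Let $(z,\alpha,d)$ be feasible for ELP. Draw $\theta$ uniformly from $(0,1]$, and for each $J$ select the rectangle $\{i:\alpha_{iJ}\ge\theta\}\times J$ if it is non-empty. Let $q_R$ be the probability that $R$ is selected. Then
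$$q(\mathcal R_{ij})=\sum_{J\ni j}\alpha_{iJ},\qquad q(\mathcal R)=\sum_J\max_i\alpha_{iJ}\le k,$$
so $(z,q)$ is feasible for $\mathrm{MLP_F}$.

Conversely, given a feasible $(z,q)$, put $\alpha_{iJ}=\sum_{I\ni i}q_{I\times J}$ and $d_J=\sum_I q_{I\times J}$. These satisfy the four displayed constraints of ELP. Lowering to $1$ every value that exceeds $1$ preserves those constraints, since $z_{ij}\le1$. ∎

## 3. Working under the alternative objective.

View a factorisation as a list $R_1,\dots,R_k$ of rectangles, possibly empty or repeated, and let $\zeta_F$ be its error (2). For $\rho>0$, the alternative objective of [7, 4] charges a zero once for every rectangle that covers it:
$$\zeta(\rho)=\Big|E\setminus\bigcup_{\ell=1}^k R_\ell\Big|+\rho\sum_{\ell=1}^k|R_\ell\cap\overline E|.$$
Every factorisation satisfies $\zeta_F\le\zeta(1)\le k\,\zeta_F$.

To show that the factor $k$ also occurs between the optimal values, [4] lets $k$ rectangles meet at one zero and repeats the other rows and columns. We use the same idea with a simpler pattern, the $(k+1)\times(k+1)$ matrix
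$$M=\begin{bmatrix}0&\mathbf 1^\top\\ \mathbf 1&I_k\end{bmatrix},$$
whose rows and columns we index by $0,1,\dots,k$. For $k=2$ it is the matrix in (1).

**Proposition 4.** *For every $k\ge1$ there is a binary matrix $X(k)$ of order $k^2+1$ whose rank-$k$ factorisations have $\min\zeta_F=1$ and $\min\zeta(1)=k$.*

*Proof.* Form $X(k)$ from $M$ by replacing each index $\ell\in[k]$ with $k$ copies, both as a row and as a column. Let $V_\ell$ consist of $0$ and the copies of $\ell$. The rectangles $V_\ell\times V_\ell$ are wrong only at the corner $(0,0)$, and give $\zeta_F=1$ and $\zeta(1)=k$. As $\zeta(1)\le k\,\zeta_F$, it remains to show that $\zeta(1)\ge k$ for every factorisation.

Suppose that $\zeta(1)<k$. For each $c\in[k]$, the index $0$ and the $c$-th copies of $1,\dots,k$ span a submatrix equal to $M$. These $k$ submatrices overlap only in the corner, so one of them has no error outside the corner. We work in that submatrix.

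For $\ell\in[k]$, let $R_\ell$ be a rectangle of the factorisation covering $(\ell,\ell)$. It covers no zero of $I_k$, so it uses only rows and columns in $\{0,\ell\}$. Thus $R_1,\dots,R_k$ are distinct and make up the whole factorisation. Only $R_\ell$ can cover the ones at $(0,\ell)$ and $(\ell,0)$, so it contains both, and therefore contains the corner. The corner is covered $k$ times, contradicting $\zeta(1)<k$. ∎

The relaxation $\mathrm{MLP}(\rho)$ corresponding to $\zeta(\rho)$ minimises
$$\sum_{(i,j)\in E}(1-z_{ij})+\rho\sum_{(i,j)\in\overline E}q(\mathcal R_{ij})$$
subject to (3) and (5). The row argument applies to it as well.

**Corollary 1.** *For $\rho>0$, the optimal value of $\mathrm{MLP}(\rho)$ is at least $\min\{1,\rho\}\,(i(X)-k)$.*

*Proof.* The first inequality in (6) does not use (4). If $f_i$ is the contribution of row $i$ to the objective, that inequality gives $1\le q(\mathcal P_i)+f_i/\min\{1,\rho\}$. Sum over $i\in[s]$ and apply (5). ∎

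Corollary 1 of [4] is stated with the factor $\rho$ for all $\rho>0$, but its dual solution is feasible only when $\rho\le1$. This restriction is necessary: for $X=I_2$ and $k=1$, the rectangle $\{(1,1)\}$ has value $1$ whatever $\rho$ is. The two values used in the computations of [4], namely $\rho=\frac1k$ and $\rho=1$, are unaffected.

## 4. Conclusions and further work.

The comparison of the three relaxations in [4] follows from a cube in the optimal face, a fooling set argument applied row by row, and a random threshold. The worst case of the alternative objective comes from a bordered identity matrix with repeated rows and columns.

Inequality (6) also locates the error. Every error-free row of an isolated set uses at least one unit of the budget (5), so at least $i(X)-k$ rows have positive error in any fractional solution. It would be interesting to know whether such row-wise information can guide branching in a branch-and-price algorithm.

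## References

[1] Dietzfelbinger M, Hromkovič J, Schnitger G (1996) A comparison of two lower-bound methods for communication complexity. *Theoret. Comput. Sci.* 168(1):39–51.

[2] Fiorini S, Kaibel V, Pashkovich K, Theis DO (2013) Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Math.* 313(1):67–83.

[3] Gillis N, Vavasis SA (2018) On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.* 43(4):1072–1084.

[4] Günlük O, Hauser RA, Kovács RÁ (2024) Binary matrix factorization and completion via integer programming. *Math. Oper. Res.* 49(2):1278–1302. arXiv:2106.13434.

[5] Kolomvakis C, Bobille T, Vandaele A, Gillis N (2025) Algorithms for Boolean matrix factorization using integer programming and heuristics. arXiv:2512.03807.

[6] Kovács RÁ, Günlük O, Hauser RA (2018) Low-rank Boolean matrix approximation by integer programming. arXiv:1803.04825.

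[7] Kovács RÁ, Günlük O, Hauser RA (2021) Binary matrix factorisation via column generation. *Proc. AAAI Conf. Artificial Intelligence* 35(5). arXiv:2011.04457.

[8] Lu H, Vaidya J, Atluri V (2008) Optimal Boolean matrix decomposition: Application to role engineering. *Proc. 24th IEEE Internat. Conf. Data Engineering*, 297–306.

[9] McCormick GP (1976) Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. *Math. Programming* 10:147–175.

[10] Miettinen P, Mielikäinen T, Gionis A, Das G, Mannila H (2008) The discrete basis problem. *IEEE Trans. Knowledge Data Engrg.* 20(10):1348–1362.

[11] Monson SD, Pullman NJ, Rees R (1995) A survey of clique and biclique coverings and factorizations of (0,1)-matrices. *Bull. Inst. Combin. Appl.* 14:17–86.

[12] Orlin J (1977) Contentment in graph theory: Covering graphs with cliques. *Indag. Math. (Proc.)* 80(5):406–424.

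[13] Parnas M (2026) Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank. arXiv:2601.13900.
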